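# On the Limits of Signal Detection in Regression with Unknown Feature Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether infinite-dimensional features explain any of a response can take far fewer labels than learning a predictor. The smallest detectable signal is well understood when the feature covariance is known, but with unknown covariance matching bounds have been available only for smooth signals. We determine the rate at every smoothness. If the eigenvalues decay as $j^{-b}$, the signal has smoothness $s$, and $n$ of $N$ observations are labeled, the minimax rate is
$$n^{-\frac{2s}{2s+1}}+\big(nN^{b-1/2}\big)^{-\frac{s}{s+b}}.$$
The second term is the cost of not knowing the covariance. One test, valid in finite samples, attains this rate for all $b$ and $s$, with an unavoidable iterated-logarithm loss in the first term only. When the second term dominates, we also find the exact limiting minimax power for Gaussian data. It is governed by the free Fisher information of a free stable law.

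## 1 Introduction

Linear prediction from infinite-dimensional features underlies kernel regression, functional regression and the probing of learned representations. A first question in each is whether there is anything to predict. In dimension $d$ with known covariance, about $\sqrt d$ labels suffice to detect a signal of constant strength (Ingster et al., 2010; Kong and Valiant, 2018). With an arbitrary unknown covariance, such savings can disappear (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). The intermediate case, an unknown covariance with decaying spectrum, has been studied by Cardot et al. (2003), Hilgert et al. (2013) and Lei (2014), among others.

In that case the optimal rate has been known only under smoothness restrictions. To describe the gap, let $X$ take values in a separable Hilbert space $\mathcal H$, with covariance $\Sigma=\sum_j\lambda_je_je_j^\top$ and $\lambda_1\ge\lambda_2\ge\cdots$. Let $\eta_j=\lambda_j^{-1/2}e_j^\top(X-\mathbb EX)$, and let $\rho_j$ be the correlation of a real response $Y$ with $\eta_j$. Then
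$$Q=\sum_{j\ge1}\rho_j^2$$
is the fraction of the variance of $Y$ that linear prediction can explain. We observe $N$ independent copies of $X$, the first $n$ with their responses. We test $H_0$, that $X$ and $Y$ are independent, against alternatives with
$$L^{-1}\le j^b\lambda_j\le L\quad\text{for all }j,\tag{1}$$
$$\sum_{j\ge1}j^s\rho_j^2\le M,\qquad Q\ge\Delta_n,\tag{2}$$
where $b,L>1$ and $s,M>0$. Neither $\Sigma$ nor the noise variance is known.

With $\Sigma$ known, the detection boundary is $n^{-2s/(2s+1)}$. Hilgert et al. (2013) attained it with $\Sigma$ unknown and $N=n$ when $s>7/2$. For smaller $s$ their upper bound is $n^{-s/4}$ up to logarithms, a gap they record in their Remark 4.5.

We show that, for every $s>0$ and $N\ge n$, the boundary is
$$r_n=n^{-\frac{2s}{2s+1}}+\big(nN^{b-1/2}\big)^{-\frac{s}{s+b}}.$$
Without unlabeled data, ignorance of $\Sigma$ is therefore free when $s\ge1/2$ and costs a power of $n$ when $s<1/2$. For example, with $b=2$ and $s=1/4$ the boundary moves from $n^{-1/3}$ to $n^{-5/18}$. Unlabeled data remove the cost exactly when $N\gtrsim n^{2/(2s+1)}$. When $N$ is of smaller order, we go beyond rates and compute the limiting minimax power for Gaussian data.

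Our rate-optimal test uses the spectral weights $\lambda_j/(\lambda_j+t)$. Harchaoui et al. (2007) used these for two-sample testing. Balasubramanian et al. (2021) proved them optimal for goodness-of-fit with a known spectral decomposition, using an off-diagonal quadratic statistic and a dyadic scan over $t$. Hagrass et al. (2024) estimated the covariance on a separate sample, obtaining optimal two-sample rates when the required effective dimension is small enough relative to the sample size. For Hotelling-type tests in proportional dimension, Li et al. (2020) and Robinson and Latimer (2025) optimize power within families of spectral shrinkers, the latter using Hilbert transforms. Our main new step is a sharp bound on the power of *all* tests when the signal lies in directions that the sample cannot resolve.

Section 2 revisits principal component tests. Section 3 establishes the minimax rate, Section 4 treats adaptation, and Section 5 gives the exact power. Proofs are in Section 6, with lemmas proved in the appendix.

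## 2 Operating characteristics of principal component tests

### 2.1 Background and notation

We write $v^\top w$ for the inner product, extended bilinearly to complex vectors, and $\Sigma+t$ for $\Sigma+tI$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The standard normal distribution function is $\Phi$, with quantiles $z_{1-\alpha}$. Constants $c,C$ may depend on fixed parameters and change between lines. Limits are taken as $n\to\infty$, with $N=N_n\ge n$.

Fix $\kappa\ge2$. Let $\mathcal P(\Delta_n,s)$ consist of the laws satisfying (1), (2) and
$$\|V-\mathbb EV\|_{L_8}\le\kappa\|V-\mathbb EV\|_{L_2}\quad\text{for }V=Y\text{ and all }V=v^\top X.\tag{3}$$
This allows Gaussian features, and independent scores with bounded eighth moments, but not the feature map of every bounded kernel. It does not require a linear regression function. The power of a test $\psi$ against a class $\mathcal P$ is $\operatorname{pow}(\psi;\mathcal P)=\inf_{P\in\mathcal P}\mathbb E_P\psi$.

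### 2.2 Power analysis for principal component tests

Let $\Pi$ project onto $k$ leading eigenvectors of $(X_i^\top X_j)_{i,j\le n}$, and let $\mathbf Y=(Y_1,\dots,Y_n)^\top$. The test of Hilgert et al. (2013) compares
$$\frac{\|\Pi\mathbf Y\|^2/k}{\|(I-\Pi)\mathbf Y\|^2/(n-k)}$$
with the upper $\alpha$ quantile of $F_{k,n-k}$. It has level $\alpha$ under centered Gaussian noise. Our first result analyzes it under coordinatewise moments, without (3).

**Theorem 1.** *Let $s\ge5/6$ and $k=\lfloor n^{2/(2s+1)}\rfloor$. Consider laws satisfying (1) and (2) with $\mathbb EX=0$ and $\sup_j\|\eta_j\|_{L_8}\le\kappa$, under which $Y$ is an element of the closed span of the $\eta_j$ plus independent centered Gaussian noise. If $n^{2s/(2s+1)}\Delta_n\to\infty$, the power of the test against these laws tends to one.*

Condition (2) bounds the slope in $\mathcal H$ only if $s\ge b>1$, so Theorem 1 closes the gap for all bounded classes of slopes. For $s<1/2$, however, the prescribed $k$ exceeds $n$. The signal may then lie beyond every direction that can be estimated.

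## 3 Optimal tests based on a regularized cross-covariance

### 3.1 The test statistic

From the first $2n_1$ observations, with $n_1=\lfloor n/4\rfloor$, form
$$\tilde X_i=(X_{2i-1}-X_{2i})/\sqrt2,\qquad\tilde Y_i=(Y_{2i-1}-Y_{2i})/\sqrt2.$$
From the remaining features form $\lfloor N/4\rfloor$ further differences. Let $\hat\Sigma$ be their empirical second-moment operator, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. For an integer $k$, put $A_{ii}=0$ and
$$A_{ij}=\tilde Y_i\tilde Y_j\,\tilde X_i^\top(\hat\Sigma+\hat\lambda_k)^{-1}\tilde X_j\quad(i\ne j),\qquad U_k=\sum_{i,j}A_{ij}.$$
As in Fromont et al. (2013), we calibrate with independent uniform signs $\epsilon_i$:
$$p_k=\mathbb P_\epsilon\{\epsilon^\top A\epsilon\ge U_k\}.$$
Set $p_k=1$ if $\hat\lambda_k=0$.

### 3.2 Operating characteristics of $U_k$ based tests

The statistic retains a fraction of the signal in every direction. Its power is controlled by
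$$S_k=\sum_{j\ge1}\rho_j^2\min\{1,(k/j)^b\}.$$

**Theorem 2.** *(i) Whenever $X$ and $Y$ are independent, $\mathbb P(p_k\le\alpha)\le\alpha$.*

*(ii) There is $c_0=c_0(b,L,\kappa)\in(0,1)$ such that for each $\varepsilon>0$ the following holds with some $C_\varepsilon$. Assume (1) and (3), $N\ge C_\varepsilon$ and $1\le k\le c_0N$, and let $\ell=\log(2/\alpha)$. If*
$$nS_k\ge C_\varepsilon\sqrt{k\ell}\,\big\{1+\sqrt\ell\,(k\wedge n)^{-1/4}\big\},$$
*then $\mathbb P(p_k\le\alpha)\ge1-\varepsilon$.*

### 3.3 Minimax optimality

The restriction $k\le c_0N$ produces the second term of $r_n$. No other test can remove that term.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $s>0$.*

*(i) Let $k=\lfloor\min\{n^{2/(2s+1)},c_0N\}\rfloor$. If $\Delta_n/r_n\to\infty$, then $\operatorname{pow}(\mathbf 1\{p_k\le\alpha\};\mathcal P(\Delta_n,s))\to1$.*

*(ii) If $\Delta_n/r_n\to0$, every sequence of level-$\alpha$ tests has $\limsup\operatorname{pow}(\psi_n;\mathcal P(\Delta_n,s))\le\alpha$. This remains true if both hypotheses are restricted to Gaussian laws.*

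The second term has a simple interpretation. A signal of size $Q$ can be placed at index $d\asymp Q^{-1/s}$. If $d\gg N$, its visible effect is to raise the Gram matrix by about $nQd^{-b}$ along the response vector. The unresolved directions contribute noise of size $(\sum_{j>N}\lambda_j^2)^{1/2}\asymp N^{1/2-b}$. The two balance at the stated rate.

## 4 Adaptation

The choice of $k$ in Theorem 3 involves $s$ and $c_0$. To dispense with both, we scan over powers of two $k\le N$, giving extra weight to the two ends of the range:
$$\alpha_k=\frac\alpha4\Big\{(1+\log_2k)^{-2}+\big(1+\log_2(N/k)\big)^{-2}\Big\}.$$
Let $\tilde\psi$ reject if $p_k\le\alpha_k$ for some such $k$. It has level $\alpha$ because $\sum_k\alpha_k\le\alpha$, and it uses none of $s,b,L,M,\kappa$. Write $\tilde n=n/\sqrt{\log\log n}$.

**Theorem 4.** *(i) For every $s>0$, $\operatorname{pow}(\tilde\psi;\mathcal P(\Delta_n,s))\to1$ provided that*
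$$\Delta_n\gg\tilde n^{-\frac{2s}{2s+1}}+\big(nN^{b-1/2}\big)^{-\frac{s}{s+b}}.$$
*If $N=O(n^{2/(2s+1)})$, then $\Delta_n\gg r_n$ suffices.*

*(ii) Let $0<s_1<s_2$. For small enough $c>0$, every sequence of level-$\alpha$ tests satisfies*
$$\limsup_n\inf_{s\in[s_1,s_2]}\operatorname{pow}\big(\psi_n;\mathcal P(c\,\tilde n^{-2s/(2s+1)},s)\big)\le\alpha.$$

Part (ii) is the familiar price of adaptation (Spokoiny, 1996; Hilgert et al., 2013), included for completeness. Part (i) shows that this price vanishes in the new regime.

## 5 Exact power

Suppose now that $N=o(n^{2/(2s+1)})$ and
$$nN^{b-1/2}M^{-b/s}\Delta_n^{1+b/s}\to h\in(0,\infty).\tag{4}$$
Then $\Delta_n+N\Delta_n^{1/s}\to0$. Fix any $\varepsilon_n\to0$ with $\varepsilon_n\gg\Delta_n+N\Delta_n^{1/s}$. Let $\mathcal G_n$ be the centered Gaussian laws with $\operatorname{Var}Y=1$ and $\sup_j|j^b\lambda_j-1|\le\varepsilon_n$. Thus the eigenvalues are essentially known, while the eigenvectors are not. Among tests of level $\alpha$ on $\mathcal G_n\cap\{Q=0\}$, let $\operatorname{pow}_n^*$ be the supremum of the power against the members of $\mathcal G_n$ satisfying (2).

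The answer involves the limiting spectral law $\nu$ of the scaled Gram matrix $G=N^{b-1}(X_i^\top X_j)_{i,j\le N}$. Put $\beta=1/b$, $c_b=\pi\beta/\sin(\pi\beta)$ and, for $0<\theta<\pi$,
$$a(\theta)=\Big(\frac{\sin\theta}{c_b\sin((1-\beta)\theta)}\Big)^b,\qquad x(\theta)=\frac{\sin(\beta\theta)}{a(\theta)\sin((1-\beta)\theta)}.$$
The density of $\nu$ at $x(\theta)$ is $a(\theta)\sin\theta/\pi$. This is a positive free stable law of index $1/b$ (Bercovici and Pata, 1999). Define
$$\mathcal I_b=\frac{2\pi^2}{3}\int\nu(x)^3\,dx,$$
which up to normalization is its free Fisher information (Voiculescu, 1993).

**Theorem 5.** *Under these conditions,*
$$\lim_{n\to\infty}\operatorname{pow}_n^*=\Phi\big(h\sqrt{\mathcal I_b}-z_{1-\alpha}\big).$$

To describe the tests that approach this limit, let $y\in\mathbb R^N$ be $\mathbf Y/\|\mathbf Y\|$ padded with zeros, and set
$$Z_\varphi=\sqrt N\,\big\{y^\top\varphi(G)y-N^{-1}\operatorname{tr}\varphi(G)\big\}.$$
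We take $\varphi$ close to the Hilbert transform $H(x)=\mathrm{p.v.}\int(x-x')^{-1}\nu(dx')$. We reject for large $Z_\varphi$, reserving a small part of the level for the test of Section 3.

For $b=2$, one finds $\sqrt{\mathcal I_2}=4/\pi^2$ and $H(x)=1/x-\pi^2/(8x^2)$ on the support $[\pi^2/16,\infty)$. Unlike ridge and principal component filters, this filter is not monotone.

## 6 Proofs

By scaling we take $\operatorname{Var}Y=1$. Uniform statements are proved along arbitrary sequences of laws.

For the empirical second-moment operator of centered vectors with covariance $\Sigma$, Ky Fan's principle gives $\sum_{j>i}\hat\lambda_j\le\sum_{j>i}e_j^\top\hat\Sigma e_j$. Taking $i=\lfloor k/2\rfloor$ yields
$$\mathbb E\hat\lambda_k\le Ck^{-b}.\tag{5}$$

### Proof of Theorem 1

Since $\Delta_nk^s\to\infty$, we can choose $l=o(k)$ with $l^{-s}=o(\Delta_n)$. Split $f=\sum_j\rho_j\eta_j$ as $f_1+f_2$, where $f_1$ contains the terms with $j\le l$. Bold letters denote vectors of sample values.

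By (2), $\mathbb Ef_2^2\le Ml^{-s}=o(Q)$, so $\|\mathbf f_2\|^2=o_P(nQ)$. The variable $V=f_1^2/Q$ has $\mathbb EV\to1$ and $\mathbb EV^4\le\mathbb E(\sum_{j\le l}\eta_j^2)^4\le Cl^4$. Hölder's inequality gives $\mathbb EV^2\le Cl^{4/3}$, which is $o(n)$ because $s\ge5/6$. Hence $\|\mathbf f_1\|^2=nQ(1+o_P(1))$.

Moreover, $f_1=v^\top X$ with $\|v\|^2\le Q/\lambda_l$. By (5), applied to $X_1,\dots,X_n$,
$$\|(I-\Pi)\mathbf f_1\|^2\le n\hat\lambda_{k+1}\|v\|^2=O_P\big(nQ(l/k)^b\big)=o_P(nQ).$$
Let $\sigma^2\le1$ be the noise variance. As $nQ\gg\sqrt k$,
$$\|\Pi\mathbf Y\|^2=\sigma^2k+nQ(1+o_P(1)),\qquad\frac{\|(I-\Pi)\mathbf Y\|^2}{n-k}=\sigma^2+O_P(n^{-1/2})+o_P(Q).$$
The critical value is $1+O(k^{-1/2})$, so the test rejects with probability tending to one. ∎

### Proof of Theorem 2

**Part (i).** Given all features and all $|\tilde Y_i|$, the signs of the nonzero $\tilde Y_i$ are independent and uniform. Thus $p_k$ is a randomization $p$-value.

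**Part (ii).** We use a lower-tail bound in the manner of Koltchinskii and Mendelson (2015).

**Lemma 1.** *Let $\hat\Sigma$ be the empirical second-moment operator of at least $N/5$ i.i.d. centered vectors. Suppose their covariance $\Sigma$ has $\lambda_j\le Lj^{-b}$, and $\|v^\top X\|_{L_4}\le2\kappa\|v^\top X\|_{L_2}$ for all $v$. With probability at least $1-e^{-cN}$,*
$$\hat\Sigma+t\succeq(\Sigma+t)/2\quad\text{for all }t\ge t_N:=C_0N^{-b},$$
*where $C_0$ depends only on $b,L,\kappa$.*

Differencing preserves covariances and multiplies $\kappa$ by at most $\sqrt2$, so the lemma applies. Choose $c_0$ so that $\lambda_k\ge3t_N$ for $k\le c_0N$. On the event of the lemma,
$$t:=\hat\lambda_k\ge(\lambda_k-t_N)/2\ge\lambda_k/3\ge t_N.$$
Consequently $B=(\hat\Sigma+t)^{-1/2}\Sigma(\hat\Sigma+t)^{-1/2}$ satisfies $\|B\|\le2$ and $\operatorname{tr}B\le2\sum_j\lambda_j/(\lambda_j+t)\le Ck$.

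Condition on such a $\hat\Sigma$, and let $\xi_i=\tilde Y_i(\hat\Sigma+t)^{-1/2}\tilde X_i$. Then $A_{ij}=\xi_i^\top\xi_j$ for $i\ne j$. By (3), $\mathbb E(v^\top\xi)^4\le C(v^\top Bv)^2$, and hence
$$\mathbb E\xi\xi^\top\preceq CB,\qquad\mathbb E\|\xi\|^4\le Ck^2.$$
With $\hat S=\|\mathbb E\xi\|^2$, the variance formula for U-statistics gives
$$\mathbb EU_k=n_1(n_1-1)\hat S,\qquad\operatorname{Var}U_k\le C(n^2k+n^3\hat S).\tag{6}$$

Next we bound the critical value. We have $\mathbb E\|A\|_F^2\le Cn^2k$. In $\mathbb E\operatorname{tr}A^4$, a term with four distinct indices equals $\operatorname{tr}(\mathbb E\xi\xi^\top)^4\le Ck$. The remaining terms equal $\mathbb EA_{12}^2A_{13}^2$ or $\mathbb EA_{12}^4$, both at most $Ck^2$. Thus $\mathbb E\|A\|^4\le C(n^4k+n^3k^2)$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\mathbb P_\epsilon\{\epsilon^\top A\epsilon>C(\|A\|_F\sqrt\ell+\|A\|\ell)\}\le2e^{-\ell}=\alpha.$$
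By Markov's inequality, with probability $1-\varepsilon/4$ this threshold is at most
$$C'_\varepsilon\,n\sqrt{k\ell}\,\{1+\sqrt\ell\,(k\wedge n)^{-1/4}\}.\tag{7}$$

Finally, let $\mu=\mathbb E\tilde Y\tilde X=\sum_j\rho_j\sqrt{\lambda_j}e_j$ and $v=(\Sigma+k^{-b})^{-1}\mu$. Then $v^\top\mu\asymp S_k$, and by Cauchy–Schwarz
$$\hat S=\mu^\top(\hat\Sigma+t)^{-1}\mu\ge\frac{(v^\top\mu)^2}{v^\top(\hat\Sigma+\hat\lambda_k)v}.$$
By (5), the denominator has unconditional mean at most $Cv^\top\mu$. So $\hat S\ge c\varepsilon S_k$ with probability $1-\varepsilon/4$. For $C_\varepsilon$ large, (6) and Chebyshev's inequality show that $U_k$ exceeds (7) outside a further event of probability $\varepsilon/4$. ∎

### Proof of Theorem 3

**Part (i).** By (2), indices above $d=(2M/\Delta_n)^{1/s}$ contribute at most $\Delta_n/2$ to $Q$. Hence $S_k\ge\frac12\Delta_n\min\{1,(k/d)^b\}$, and $nS_k\gg\sqrt{k\ell}$ whenever
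$$\Delta_n\gg\frac{\sqrt{k\ell}}n+\Big(\frac{nk^{b-1/2}}{\sqrt\ell}\Big)^{-\frac s{s+b}}.\tag{8}$$
For the stated $k$ and fixed $\ell$, the right side is $O(r_n)$.

**Part (ii).** Passing to subsequences leaves two cases.

If $N=o(n^{2/(2s+1)})$, the second term of $r_n$ dominates. For each $h>0$, our $\Delta_n$ is eventually smaller than a sequence satisfying (4). Theorem 5, whose proof does not use the present theorem, bounds the limiting power by $\Phi(h\sqrt{\mathcal I_b}-z_{1-\alpha})$. Now let $h\to0$.

If $N\gtrsim n^{2/(2s+1)}$, then $r_n\asymp n^{-2s/(2s+1)}$, and we use Ingster's mixture argument. Take $\lambda_j=j^{-b}$ and an even $k\asymp n^{2/(2s+1)}$. Let $(X,Y)$ be centered Gaussian, with independent uniform signs in $\rho_j=\pm\sqrt{2\Delta_n/k}$ for $k/2<j\le k$, and $\rho_j=0$ otherwise. These laws eventually satisfy (2), and they share their marginals with the null law $\rho=0$.

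A Gaussian integral shows that two likelihood ratios have inner product $(1-\rho^\top\rho')^{-n}$ under the null. The mixture therefore satisfies
$$1+\chi^2\le\mathbb E\exp(2n\Delta_n|\bar\epsilon|),\tag{9}$$
where $\bar\epsilon$ is the mean of $k/2$ uniform signs. Since $n\Delta_n/\sqrt k\to0$, the right side tends to one. ∎

### Proof of Theorem 4

**Part (i).** If $N=O(n^{2/(2s+1)})$, use the power of two $k\in(c_0N/2,c_0N]$. Then $\ell=\log(2/\alpha_k)=O(1)$, and the right side of (8) is $O(r_n)$. This also covers the case $\tilde n^{2/(2s+1)}>c_0N$.

Otherwise use the largest power of two $k\le\tilde n^{2/(2s+1)}$. Then $\ell=O(\log\log n)$ and $\sqrt\ell\,(k\wedge n)^{-1/4}\to0$. The right side of (8) is $O(\tilde n^{-2s/(2s+1)})$.

**Part (ii).** There are of order $\log n$ powers of two of the form $k=\tilde n^{2/(2s+1)}$ with $s\in[s_1,s_2]$. For each, take the preceding mixture with $\Delta_n=ck^{-s}$, where $c<\min\{M,1/2\}$. By (9), its likelihood ratio has second moment at most $2(\log n)^{4c^2}$. Different mixtures use disjoint coordinates, so their likelihood ratios have inner product one. Their average therefore has $\chi^2=O((\log n)^{4c^2-1})\to0$. ∎

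### Proof of Theorem 5

Let $\mathcal R$ be the real parts of finite complex linear combinations of the functions $x\mapsto(x-z)^{-1}$, $\operatorname{Im}z>0$. This class is dense in $C_0(\mathbb R)$. For independent $\boldsymbol\eta_j\sim N(0,I_N)$ and an integer $K\ge10$, put
$$G_\infty=\frac1N\sum_{j\ge1}(N/j)^b\boldsymbol\eta_j\boldsymbol\eta_j^\top,\qquad W=\frac1N\sum_{N/K<j\le KN}(N/j)^b\boldsymbol\eta_j\boldsymbol\eta_j^\top.$$
We need three lemmas. The first describes the limiting spectra.

**Lemma 2.** *(i) The empirical spectral laws of $G_\infty$ and $W$ converge in probability to $\nu$ and to a law $\nu_K$. Their Stieltjes transforms, $m(z)=\int(x-z)^{-1}\nu(dx)$ and $m_K$, extend continuously to the closed upper half-plane, vanish at infinity, and are bounded by $10^b$.*

*(ii) The functions $H=-\operatorname{Re}m$ and $H_K=-\operatorname{Re}m_K$ have mean zero under $\nu$ and $\nu_K$, respectively. Moreover $2\int H^2d\nu=\mathcal I_b$, and $J_K:=2\int H_K^2d\nu_K$ satisfies $\limsup_KJ_K\le\mathcal I_b$.*

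*(iii) For $\tau>0$ there is a linear functional $\varphi\mapsto w_\varphi(\tau)$ with $|w_\varphi(\tau)|\le C\|\varphi\|_\infty/(1+\tau)$, whose value at $\varphi(x)=(x-z)^{-1}$ is $-m(z)^2/(1+\tau m(z))$. It satisfies $w_H(\tau)\ge0$, and $w_H(\tau)\to\mathcal I_b$ as $\tau\to0$.*

The second bounds the information in a shift of one diagonal entry. Let $E_{11}$ be the corresponding matrix unit, and $W_u=W+uE_{11}/\sqrt N$.

**Lemma 3.** *Fix $K$. (i) Uniformly in $u,u'$, the total variation distance between $W_u$ and $W_{u'}$ is at most $(\sqrt{J_K}+o(1))|u-u'|$.*

*(ii) If tests $\psi_N$ satisfy $\limsup\mathbb E\psi_N(W)\le\alpha$, then $\limsup\mathbb E\psi_N(W_h)\le\Phi(h\sqrt{J_K}-z_{1-\alpha})$.*

The third gives the limit law of $Z_\varphi$. Write $\tau_j=N^b\lambda_j$ and
$$\mathcal S=\frac n{\sqrt N}\sum_j\rho_j^2\frac{\tau_j}{1+\tau_j}.$$

**Lemma 4.** *Along any sequence in $\mathcal G_n$ with $\mathcal S=O(1)$ and $Q\to0$, and for any $\varphi\in\mathcal R$,*
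$$Z_\varphi-\frac n{\sqrt N}\sum_j\rho_j^2\tau_jw_\varphi(\tau_j)\ \Rightarrow\ N(0,\sigma_\varphi^2),\qquad\sigma_\varphi^2=2\operatorname{Var}_\nu\varphi.$$

**Attaining the limit.** Fix $\varepsilon<\alpha/2$ and $k=\lfloor c_0N\rfloor$. Since $\mathcal S\asymp nS_k/\sqrt k$, Theorem 2 provides $T$ such that $\mathbb P(p_k\le\varepsilon)\ge1-\varepsilon$ whenever $\mathcal S\ge T$. Choose $\varphi\in\mathcal R$ with $\|\varphi-H\|_\infty\le\varepsilon/(1+T)$. Reject if $p_k\le\varepsilon$ or $Z_\varphi>\sigma_\varphi z_{1-\alpha+2\varepsilon}$. By Lemma 4, this test has level $\alpha$ for large $n$.

Consider alternatives with $\mathcal S\le T$, and fix $\tau_0>0$. Indices with $\tau_j>\tau_0$ contribute $O(\sqrt N/n)=o(\Delta_n)$ to $Q$. Jensen's inequality for $x\mapsto x^{-b/s}$, together with (2) and (4), gives
$$\frac n{\sqrt N}\sum_{\tau_j\le\tau_0}\rho_j^2\tau_j\ge(h-o(1))\,(Q/\Delta_n)^{1+b/s}.$$
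The left side is at most $(1+\tau_0)T$. Thus $Q\to0$, and Lemma 4 applies. By Lemma 2(iii), the centering there is at least
$$h\inf_{0<\tau\le\tau_0}w_H(\tau)-C\varepsilon-o(1).$$
Also $\sigma_\varphi^2=\mathcal I_b+O(\varepsilon)$. Letting $\tau_0\to0$ and then $\varepsilon\to0$ proves $\liminf\operatorname{pow}_n^*\ge\Phi(h\sqrt{\mathcal I_b}-z_{1-\alpha})$.

**A least favorable family.** Let $d=\lfloor(M/\Delta_n)^{1/s}\rfloor$, so that $d/N\to\infty$, and let $\mathcal B=\{d-N+1,\dots,d\}$. Let $\Gamma$ be diagonal, with entries $d^{-b}$ on $\mathcal B$ and $j^{-b}$ elsewhere. Put $\Delta'=\Delta_n/(1-\Delta_n)$. Let $v$ have independent entries $\pm\sqrt{\Delta'/N}$ with uniform signs on $\mathcal B$, and vanish elsewhere.

For a standard Gaussian sequence $\xi$ independent of $Y\sim N(0,1)$, take
$$X=O\,\Gamma^{1/2}(vY+\xi).$$
Here $O$ is a Haar rotation of the first $d$ coordinates, and $(O,v)$ is drawn once for the whole sample. Under the null, set $v=0$.

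For each $(O,v)$, the eigenvalues are $j^{-b}(1+O(\Delta_n+N/d))$. Under the alternative, $Q=\Delta_n$, and the signal lies along an eigenvector of index at most $d$. Hence all these laws belong to $\mathcal G_n$ for large $n$, and the alternatives satisfy (2).

By rotation invariance, $\mathbf Y$ and the Gram matrix of the first $d$ coordinates are sufficient for the two mixtures. Given $\mathbf Y$, rotate the labeled observations so that $\mathbf Y$ points along the first axis. The whitened observations on $\mathcal B$ become $\|\mathbf Y\|v+\xi_1$ and $\omega_2,\dots,\omega_N$. Given $v$, the $\omega_i$ are independent, with law $N(0,I)$ for $i\le n$ and $N(0,I+vv^\top)$ for $i>n$.

The scaled Gram matrix is $W+F$ plus an independent term whose law is the same under both hypotheses, and which we may drop. Here $F$ collects the coordinates in $\mathcal B$ and in $\mathcal A=(KN,(K+2)N]$. It is independent of $W$. Let $F^\circ$ be $F$ with its $(1,1)$ entry set to zero, and let $\tau=(N/d)^b\to0$.

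**The entries of $F^\circ$ carry no information.** For $i\ge2$,
$$F_{1i}=\frac1N\sum_{j\in\mathcal A}(N/j)^b\eta_{1j}\eta_{ij}+\frac\tau N\omega_i^\top\xi_1+\frac\tau N\|\mathbf Y\|\,\omega_i^\top v.$$
Condition on $(\eta_{ij})_{i\ge2,\,j\in\mathcal A}$ and on $\mathbf Y$, with $\|\mathbf Y\|^2\le2n$. The first terms form a Gaussian vector. Since $|\mathcal A|=2N$, its covariance is at least $(c_K/N)I$ with probability tending to one.

On that event, $F^\circ$ is obtained, by the same randomization under both hypotheses, from the pairs
$$(\omega_i,\ g_i+\gamma\,\omega_i^\top v),\quad i\ge2,\qquad\gamma=\tau\|\mathbf Y\|/\sqrt{c_KN},$$
where the $g_i$ are independent standard normal. By (4), $\tau n\Delta'/\sqrt N\to h$. Hence $t:=\gamma^2\Delta'=O(\tau/\sqrt N)=o(N^{-1/2})$.

For independent copies $v,v'$, let $\varrho=v^\top v'/\Delta'$. Put $p=0$ for $i\le n$ and $p=\Delta_n$ for $i>n$. Let $V,V'$ be standard normal with correlation $\varrho$. The two likelihood ratios of pair $i$ have inner product
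$$(1-p)\,\mathbb Ee^{p(V^2+V'^2)/2+tVV'}=\frac{1-p}{\sqrt{(1-p-t\varrho)^2-(p\varrho+t)^2}}\le e^{C(t|\varrho|+t^2+\Delta_n^2\varrho^2)}.$$
Since $\sqrt N\varrho$ is sub-Gaussian, the product of these bounds over $i$ has mean tending to one. Thus the two laws of $(\mathbf Y,F^\circ)$ are within $o(1)$ in total variation.

**Reduction to Lemma 3.** Let $f_N$ be the null mean of $F_{11}$. Under the null, $\sqrt N\,\mathbb E|F_{11}-f_N|\le\sqrt6K^{-b}$. The alternative adds
$$\frac\tau N\big(\|\mathbf Y\|^2\Delta'+2\|\mathbf Y\|v^\top\xi_1\big)$$
to $F_{11}$, and $\sqrt N$ times this quantity tends to $h$ in $L_1$.

By Lemma 3(i), we may replace $F_{11}$ by $f_N$ under the null and by $f_N+h/\sqrt N$ under the alternative. The cost in total variation is $CK^{-b}+o(1)$, with $C$ independent of $K$. What remains is a test of $W$ against $W_h$, with $(\mathbf Y,F^\circ)$ serving as independent randomization. Lemma 3(ii) gives
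$$\limsup\operatorname{pow}_n^*\le\Phi\big(h\sqrt{J_K}-z_{1-\alpha-CK^{-b}}\big)+CK^{-b}.$$
Let $K\to\infty$ and apply Lemma 2(ii). ∎

## Appendix

We use two facts about a random symmetric $N\times N$ matrix $B$ whose law is orthogonally invariant. Write $Z_\varphi(B)=\sqrt N\{\varphi(B)_{11}-N^{-1}\operatorname{tr}\varphi(B)\}$. If the spectral law of $B$ converges in probability to $\nu'$, and $\varphi$ is bounded and continuous, then
$$Z_\varphi(B)\Rightarrow N(0,2\operatorname{Var}_{\nu'}\varphi).\tag{10}$$
Without any convergence assumption,
$$\mathbb E(B_{11}-N^{-1}\operatorname{tr}B)^2\le2N^{-2}\,\mathbb E\|B\|_F^2.\tag{11}$$
Both follow because the first coordinates of the eigenvectors form a uniform unit vector independent of the eigenvalues.

### Proof of Lemma 1

Let $N'$ be the sample size and $T=8\kappa^2$. On $\{v:v^\top(\Sigma+t_N)v=1\}$, define $F(v)=N'^{-1}\sum_i\min\{(v^\top X_i)^2,T^2\}$. The fourth-moment bound gives $\mathbb EF(v)\ge v^\top\Sigma v-1/4$. Symmetrization and contraction give
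$$\mathbb E\sup_v\{\mathbb EF(v)-F(v)\}\le4T\sqrt{\operatorname{tr}\{\Sigma(\Sigma+t_N)^{-1}\}/N'}\le CC_0^{-1/(2b)},$$
which is at most $1/8$ for large $C_0$. By bounded differences, the supremum is at most $1/4$ with probability $1-e^{-cN}$. Then $v^\top(\hat\Sigma+t_N)v\ge1/2$ on the whole set. Adding $(t-t_N)I$ handles larger $t$. ∎

### Proof of Lemma 2

**Part (i).** By Silverstein and Bai (1995), the spectral law of $W$ converges to a law $\nu_K$ with
$$z=-\frac1{m_K}+\int_{1/K}^K\frac{du}{u^b+m_K}.\tag{12}$$
Comparison with Wishart matrices shows that its support is a compact subset of $(0,\infty)$. By Silverstein and Choi (1995), $m_K$ extends continuously to the real line, and $\nu_K$ has density $\operatorname{Im}m_K/\pi$.

The imaginary part of (12) gives $\int_{1/K}^K|m_K|^2|u^b+m_K|^{-2}du<1$. If $|m_K|\ge10^b$, the interval $[1,10]$ alone would contribute at least $9/4$. Hence $|m_K|\le10^b$.

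The difference $G_\infty-W$ is a matrix of rank at most $N/K$ plus a positive semidefinite matrix of expected trace $O(NK^{1-b})$. The expected Lévy distance between the two spectral laws thus tends to zero as $K\to\infty$, uniformly in $N$. Therefore $\nu_K$ converges to a probability law, which is also the limit for $G_\infty$. Its Stieltjes transform is bounded by $10^b$ and solves
$$z=\mathsf z(m):=-1/m+c_bm^{\beta-1}.$$

In the upper half-plane, $\operatorname{Im}\mathsf z(m)>0$ exactly on $\Omega=\{re^{i\theta}:0<r<a(\theta),\ 0<\theta<\pi\}$. Apart from the origin, $\partial\Omega$ consists of the segment $(0,a(0+)]$ and the curve $a(\theta)e^{i\theta}$. On the segment, $\mathsf z$ increases from $-\infty$ to $x(0+)$. On the curve it equals $x(\theta)$, which tends to infinity and is increasing because
$$\beta(\log x)'=\beta^2\cot(\beta\theta)+(1-\beta)^2\cot((1-\beta)\theta)-\cot\theta>0.$$
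The inequality holds because $u\cot u$ decreases on $(0,\pi)$.

So $\mathsf z$ maps $\partial\Omega\setminus\{0\}$ bijectively onto $\mathbb R$, and on $\bar\Omega$ it is unbounded only at the origin. It follows that $m$ extends continuously, vanishes at infinity, and satisfies $m(x(\theta))=a(\theta)e^{i\theta}$. This identifies the limit as $\nu$. It also shows that $m$ is never a negative real number.

**Parts (ii) and (iii).** The function $m/(1+\tau m)$ is the Stieltjes transform of a probability law, and it is bounded and continuous up to the real line. That law therefore has density $q_\tau=|1+\tau m|^{-2}$ with respect to $\nu$. Define
$$w_\varphi(\tau)=\tau^{-1}\int\varphi\,(q_\tau-1)\,d\nu.$$
This takes the stated value at $(x-z)^{-1}$. The stated bound follows from $\int|q_\tau-1|d\nu\le\min\{2,C\tau\}$.

Integrating the identity $(1-2\tau H+\tau^2|m|^2)q_\tau=1$ gives
$$\int Hq_\tau\,d\nu=\frac\tau2\int|m|^2q_\tau\,d\nu.$$
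Letting $\tau\to0$ shows that $\int Hd\nu=0$. Hence $w_H(\tau)=\frac12\int|m|^2q_\tau d\nu\ge0$.

On the other hand, $(q_\tau-1)/\tau\to2H$ uniformly, so $w_H(0+)=2\int H^2d\nu$. Equating the two expressions for this limit gives
$$2\int H^2d\nu=\tfrac23\int(\operatorname{Im}m)^2d\nu=\mathcal I_b.$$
The same argument for small $\tau$ gives $\int H_Kd\nu_K=0$ and $J_K=\frac{2\pi^2}3\int\nu_K(x)^3dx$.

Fix a real $x$. By (12), any limit point of $m_K(x)$ with positive imaginary part solves $\mathsf z(m)=x$, and so equals $m(x)$. Thus $\limsup_K\nu_K(x)\le\nu(x)$. The densities are uniformly bounded and the laws are tight, so the reverse Fatou lemma gives $\limsup_KJ_K\le\mathcal I_b$. ∎

### Proof of Lemma 3

We first show that the score of $W$ is asymptotically $H_K(W)$. Related limits appear in Ledoit and Péché (2011) in averaged form, and in Jekel (2020) for other ensembles. Here monotonicity upgrades convergence of averages to convergence in mean square.

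**The score.** Write $W=\mathsf X\mathsf X^\top$, where $\mathsf X$ is $N\times D$ with independent $N(0,\Theta/N)$ rows, $D/N\to K-1/K$, and $K^{-b}I\preceq\Theta\preceq K^bI$. The polar decomposition $\mathsf X=W^{1/2}V^\top$ has Jacobian proportional to $(\det W)^{(D-N-1)/2}$ (Muirhead, 1982, Chapter 2). So $W$ has density
$$p(W)\propto(\det W)^{(D-N-1)/2}e^{\Psi(W)},\qquad\Psi(W)=\log\int e^{-\frac N2\operatorname{tr}(WV^\top\Theta^{-1}V)}dV,$$
where $dV$ is uniform on $D\times N$ matrices with orthonormal columns. Therefore
$$S:=-\frac1N\nabla\log p=-\frac{D-N-1}{2N}W^{-1}+\frac12\mathbb E[V^\top\Theta^{-1}V\mid W].$$

The function $\Psi$ is convex and orthogonally invariant. It is thus a symmetric convex function of the eigenvalues $g_i$, and $(g_i-g_j)(\partial_i\Psi-\partial_j\Psi)\ge0$. Consequently the last term of $S$ equals $\chi_N(W)$ for a random nonincreasing function $\chi_N$ with values in $[0,K^b/2]$.

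For $\varphi(x)=x^l$ with $l\ge0$, integration by parts on symmetric matrices gives
$$\frac1N\mathbb E\operatorname{tr}(SW^l)=\frac1{N^2}\mathbb E\sum_{i\le j}\frac{\varphi(g_i)-\varphi(g_j)}{g_i-g_j}\ \longrightarrow\ \int\varphi H_K\,d\nu_K,$$
where the diagonal terms are $\varphi'(g_i)$. There is no boundary term, because $p$ vanishes on singular matrices. The limit uses the identity
$$\iint\frac{\varphi(x)-\varphi(x')}{x-x'}\,\nu_K(dx)\nu_K(dx')=2\int\varphi H_K\,d\nu_K.\tag{13}$$

Furthermore, $\operatorname{tr}(SW^l)$ is the conditional expectation given $W$ of
$$\tfrac12\operatorname{tr}(\Theta^{-1}\mathsf X^\top W^{l-1}\mathsf X)-\tfrac{D-N-1}{2N}\operatorname{tr}W^{l-1}.$$
The squared gradient of this function of $\mathsf X$ is at most $N$ times a polynomial in $\|W\|$ and $\|W^{-1}\|$. Each fixed moment of these norms is bounded for large $N$. The entries of $\mathsf X$ have variance $O(1/N)$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{tr}(SW^l)=O(1)$. In particular, since $\mathbb E\operatorname{tr}S=0$, we have $\mathbb E(\operatorname{tr}S)^2=O(1)$.

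Put $\chi(x)=H_K(x)+(K-K^{-1}-1)/(2x)$. We have shown that, for every $l$,
$$N^{-1}\sum_i\chi_N(g_i)g_i^l\to\int\chi(x)x^l\,\nu_K(dx)\quad\text{in probability.}$$
Any subsequence has a further subsequence along which, almost surely, all these limits hold, the spectral law converges, and the spectrum eventually stays in a compact subset of $(0,\infty)$.

By Helly's theorem, the $\chi_N$ have monotone limit points. As $\nu_K$ has no atoms, each limit point has the same integrals against polynomials as $\chi$, and so equals $\chi$ almost everywhere under $\nu_K$. Hence $N^{-1}\sum_i(\chi_N(g_i)-\chi(g_i))^2\to0$ in probability. By uniform integrability,
$$N^{-1}\mathbb E\|S-H_K(W)\|_F^2\to0.\tag{14}$$

**Part (i).** The score for the parameter $u$ is $\zeta=\sqrt NS_{11}$. That is, $\frac d{du}\mathbb Eg(W_u)=\mathbb E[g(W_u)\zeta]$ for bounded $g$. By (11), (14) and the bound on $\operatorname{tr}S$, we have $\mathbb E\zeta^2\le J_K+o(1)$. This proves (i).

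**Part (ii).** Choose $\varphi\in\mathcal R$ with $\|\varphi-H_K\|_\infty\le\varepsilon$, and write $Z=Z_\varphi$. By (11) and (14), $\mathbb E|\zeta-Z(W)|\le2\varepsilon+o(1)$.

If $r=[(W-z)^{-1}]_{11}$, the corresponding entry for $W_u$ is $r/(1+ur/\sqrt N)$, and the trace of the resolvent changes by $O(N^{-1/2})$. Since $r\to m_K(z)$, identity (13) gives
$$Z(W_u)-Z(W)\to2u\int\varphi H_K\,d\nu_K$$
in $L_1$, uniformly on $[0,h]$. Therefore $\mathbb E|\zeta-Z(W_u)+uJ_K|\le C\varepsilon+o(1)$.

For $T>0$, define
$$g_u=\psi_N\,\mathbf 1\{|Z|\le T\}\exp\{(h-u)Z-(h^2-u^2)J_K/2\}.$$
Then
$$\frac d{du}\mathbb Eg_u(W_u)=\mathbb E\big[g_u(W_u)\{\zeta-Z(W_u)+uJ_K\}\big].$$
Integrate over $[0,h]$, and put $\Lambda=\mathbf 1\{|Z|\le T\}e^{hZ-h^2J_K/2}$. For every $q>0$,
$$\mathbb E\psi_N(W_h)\le\mathbb P(|Z(W_h)|>T)+q\,\mathbb E\psi_N(W)+\mathbb E(\Lambda(W)-q)_++C_T\varepsilon+o(1).$$
Let $N\to\infty$ using (10), then $\varepsilon\to0$, then $T\to\infty$. The bound becomes
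$$q\alpha+\mathbb E(e^{h\xi-h^2J_K/2}-q)_+,\qquad\xi\sim N(0,J_K).$$
Its minimum over $q$ is $\Phi(h\sqrt{J_K}-z_{1-\alpha})$. ∎

### Proof of Lemma 4

Let $\mu=\mathbb EXY$, $\Theta=N^b\Sigma$ and $\Theta'=N^b(\Sigma-\mu\mu^\top)$. Then $(1-Q)\Theta\preceq\Theta'\preceq\Theta$.

Condition on all $N$ responses, including the unobserved ones, and rotate the labeled and unlabeled observations separately. After reordering, $y$ is the first coordinate vector and $G$ is the Gram matrix of
$$x_1+u,\quad x_2+u',\quad x_3,\dots,x_N.$$
Here the $x_i$ are independent $N(0,\Theta'/N)$, and $u=N^{(b-1)/2}\|\mathbf Y\|\mu$. The vector $u'$ is defined likewise from the unobserved responses, and is zero if $N=n$.

Let $G^0$ be the Gram matrix of the $x_i$. By Lemma 2 and (10), $Z_\varphi(G^0)\Rightarrow N(0,\sigma_\varphi^2)$. Since $G-G^0$ has rank at most four, $\operatorname{tr}\varphi(G)-\operatorname{tr}\varphi(G^0)=O(1)$. It remains to compare the $(1,1)$ entries $r$ and $r^0$ of the two resolvents at a fixed $z$. Write $m=m(z)$.

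**Resolvent bounds.** Let $\mathsf D=(I+\Theta)^{1/2}$ and $\|v\|_*=\|\mathsf D^{-1}v\|$. Since $\mathcal S=O(1)$ and $N=o(n^2)$,
$$\|u\|_*^2=O_P(N^{-1/2}),\qquad\|u'\|_*^2=O_P(\sqrt N/n)=o_P(1),\qquad\|x_i\|_*=O_P(1).$$
Let $R=(\sum_{i\ge3}x_ix_i^\top-z)^{-1}$, and let $R_i$ omit $x_i$ as well.

Lemma 1 gives $\sum_{i\ge3}x_ix_i^\top+I\succeq c\mathsf D^2$, and hence $\|\mathsf DR\mathsf D\|\le C$, with probability $1-e^{-cN}$. This norm is always $O(N^b)$, so each of its moments is bounded. The same holds for $R_i$. Thus, for fixed $v$, the variables $v^\top R_ix_i$, $v^\top Rx_1$ and $v^\top Rx_2$ have $L_4$ norms $O(\|v\|_*/\sqrt N)$.

**A deterministic equivalent.** We claim that
$$-z\,v^\top Rv=v^\top(I+m\Theta)^{-1}v+o_P(\|v\|_*^2).\tag{15}$$
The argument is the usual leave-one-out calculation (Bai et al., 2007), carried out in the norm $\|\cdot\|_*$.

Put $\delta_i=(1+x_i^\top R_ix_i)^{-1}$. By the Schur complement formula, $\delta_i$ is $-z$ times a diagonal resolvent entry of the Gram matrix of $x_3,\dots,x_N$. It is therefore bounded and tends to $-zm$ in $L_2$.

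Let $w=(I+m\Theta)^{-1}v$. Since $\operatorname{Im}m>0$, we have $\|\mathsf Dw\|\le C\|v\|_*$. The Sherman–Morrison formula gives
$$v^\top w=\sum_{i\ge3}\delta_i(v^\top R_ix_i)(x_i^\top w)-z\,v^\top Rw.$$
Take expectations. Replace $\delta_i$ by $-zm$ and integrate out $x_i$. Then replace $R_i$ by $R$ and $\Theta'$ by $\Theta$. By the resolvent bounds and $Q\to0$, each replacement costs $o(\|v\|_*^2)$. The result is
$$v^\top w=-z\,\mathbb Ev^\top R(I+m\Theta)w+o(\|v\|_*^2)=-z\,\mathbb Ev^\top Rv+o(\|v\|_*^2).$$
Removing $x_i$ changes $v^\top Rv$ by $\delta_i(v^\top R_ix_i)^2$. The Efron–Stein inequality therefore bounds its variance by $O(\|v\|_*^4/N)$. This proves (15).

**Conclusion.** The Schur complement and Sherman–Morrison formulas give
$$-\frac1{zr}=1+(x_1+u)^\top R(x_1+u)-\frac{\{(x_1+u)^\top R(x_2+u')\}^2}{1+(x_2+u')^\top R(x_2+u')}.$$
The last denominator has modulus at least $\operatorname{Im}z/|z|$, so the last term is $O_P(N^{-1}+\|u\|_*^2\|u'\|_*^2)=o_P(N^{-1/2})$. Also $u^\top Rx_1=o_P(N^{-1/2})$.

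Subtract the same identity with $u=u'=0$, and apply (15):
$$1/r-1/r^0=u^\top(I+m\Theta)^{-1}u+o_P(N^{-1/2}).$$
Since $r^0\to m$ and $\|\mathbf Y\|^2/n\to1$ in probability,
$$\sqrt N(r-r^0)=\frac n{\sqrt N}\sum_j\rho_j^2\tau_j\,\frac{-m^2}{1+\tau_jm}+o_P(1).$$
The lemma follows by linearity in $\varphi$. ∎
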